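# Sharp limits of leave-subject-out model averaging with an estimated working covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-subject-out model averaging estimator of Gao, Zhang, Wang and Zou (2016) estimates its working covariance from full-sample residuals and keeps it fixed in every fold. This paper determines the cost of that step for Gaussian errors, nested unpenalized candidates, and a class of covariance models that includes unstructured covariances and subject-specific variances. Under rate conditions on leverage, pilot bias and the number of candidates, the squared error has exact order $\xi_n+k(q/N)^2$. Here $\xi_n$ is the minimal risk, $k$ the largest model dimension, $q$ the number of covariance parameters and $N$ the number of observations. For white noise the leading constant is also obtained. Consequently, even with two candidates and a fixed subject size, the requirement that the minimal risk outgrow $k$ cannot be relaxed in general. An explicit correction restores optimality under a further rate condition.

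*JEL classification:* C51, C52

*Keywords:* Asymptotic optimality; Feasible generalized least squares; Leave-subject-out cross-validation; Lower bound; Model averaging

## 1. Introduction

A model averaging estimator is asymptotically optimal if its squared error, divided by that of the best weighted average, converges to one in probability. Hansen (2007) proved this property for Mallows weights, and Hansen and Racine (2012) for jackknife weights. For longitudinal data, Gao et al. (2016) chose weights by the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991). With $n$ subjects, $N$ observations and $S$ candidates of dimension at most $k$, their optimality theorem for this estimator (LsoMA) requires the minimal risk to outgrow $NkS/n$. Every average must therefore have a squared bias far above the variance of the largest model.

Later work suggests that the factor $k$ should be removable. Zhang (2021) and Peng et al. (2025) weakened the conditions for Mallows averaging. Peng (2026) showed that, for affine estimators with bounded nonrandom matrices and i.i.d. sub-Gaussian errors of known variance, its excess squared error is $O_p(S)$ whatever the model dimensions. Further positive results were obtained by Hansen (2025) for delete-cluster model selection, by Yu et al. (2025) for cross-validated averaging under general losses, and by Liu et al. (2016) for Mallows averaging of feasible generalized least squares estimators.

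The current paper shows that the factor $k$ is necessary for LsoMA as it is implemented. Gao et al. estimate the working covariance from the residuals of a working-independence pilot fit, and they do not re-estimate it when a subject is deleted. The deleted subject affects the pilot fit, hence the residuals of all other subjects, and hence its own prediction. Their analysis, like that of Xu and Huang (2012), treats the working covariance as predetermined, so this dependence does not appear.

We study it for Gaussian errors, nested unpenalized candidates and the covariance models of Section 3.1, which have $q$ free parameters. Under the rate conditions of Section 3.2, the findings are as follows.

1. The squared error of LsoMA has exact order $\xi_n+k(q/N)^2$, where $\xi_n$ is the minimal risk. Correlated errors are covered for bounded $S$ and a correctly specified covariance model.
2. For white noise, LsoMA is equivalent to the oracle average with an explicit fraction $\theta\asymp q/N$ of the weight moved to the largest model. This fraction depends on neither the design nor the mean.
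3. With two candidates and any fixed subject size, optimality can fail when the minimal risk is $O(k)$, although all other conditions of Gao et al. hold. A general upper bound shows that $k$ is the exact worst-case threshold.
4. For white noise and an unstructured $m\times m$ sample covariance, model selection by LsoCV has a transition at $m/n=(\sqrt5-1)/2$. Beyond this point the criterion rewards irrelevant regressors.

Two lines of earlier work are closest. First, Fuller and Rao (1978) and Carroll and Cline (1988) showed, for a fixed number of regressors, that weighted least squares with group variances estimated from few replicates depends to first order on the pilot estimator. Windmeijer (2005) used the analogous dependence to correct two-step GMM standard errors. Our expansion of a single candidate extends this idea to growing dimension and matrix-valued weights. Second, full-sample preprocessing is known to bias cross-validation (Moscovich and Rosset, 2022), and Peter and Breheny (2025) documented leakage through a full-sample covariance estimate numerically. We know of no earlier result giving the size of the bias studied here or the resulting optimality threshold.

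Section 2 describes the estimator and gives the general upper bound. Section 3 derives the exact loss. Section 4 presents examples, Section 5 corrects the criterion, and Section 6 concludes. All proofs are in the Appendix.

## 2. Leave-subject-out model averaging with an estimated working covariance

### 2.1. Model framework

Let $Y_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, where the $\varepsilon_i$ are independent with mean zero and covariance $\Sigma_i$. Stacking gives $Y=\mu+\varepsilon\in\mathbb R^N$ and $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)$. The mean and the regressors are nonrandom and may change with $n$. All limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Candidate $s\in\{1,\dots,S\}$ has a regressor matrix $X^{(s)}$ of full column rank $k_s\ge1$, a positive semidefinite penalty matrix $\Lambda_s$, and a positive definite working covariance $V_{(s)}$. The matrix $V_{(s)}$ is block diagonal over subjects and may depend on $Y$. The candidate estimator is
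$$
\hat\mu^{(s)}=P^{(s)}Y,\qquad P^{(s)}=X^{(s)}\big(X^{(s)\prime}V_{(s)}^{-1}X^{(s)}+\Lambda_s\big)^{-1}X^{(s)\prime}V_{(s)}^{-1}.
$$
Put $k=\max_s k_s$.

### 2.2. Model averaging criterion

The prediction $\tilde\mu_i^{(s)}$ is obtained by deleting subject $i$ from $Y$, $X^{(s)}$ and the already computed $V_{(s)}$. If $P_{ii}^{(s)}$ is the $i$th diagonal block of $P^{(s)}$, then (Xu and Huang, 2012)
$$
Y_i-\tilde\mu_i^{(s)}=(I-P_{ii}^{(s)})^{-1}(Y_i-\hat\mu_i^{(s)}).\tag{1}
$$
Let $\mathcal H$ be the unit simplex in $\mathbb R^S$, with vertices $w_1^0,\dots,w_S^0$. Write $\hat\mu(w)=\sum_s w_s\hat\mu^{(s)}$, and use the same convention for every quantity indexed by $s$. The LsoMA weight $\hat w$ minimizes
$$
\mathrm{LsoCV}(w)=\|Y-\tilde\mu(w)\|^2
$$
over $\mathcal H$. Define $L_n(w)=\|\hat\mu(w)-\mu\|^2$ and $\underline L_n=\min_{w\in\mathcal H}L_n(w)$. Asymptotic optimality means $L_n(\hat w)/\underline L_n\to_p1$.

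### 2.3. Asymptotic optimality

Let $R_n^0(w)=\|\{I-P(w)\}\mu\|^2+\mathrm{tr}\{P(w)\Sigma P(w)'\}$, which would be the risk if the $V_{(s)}$ were nonrandom, and let $\xi_n^0=\min_{\mathcal H}R_n^0$. We denote the seven conditions of Gao et al. (2016, Theorem 2.1) as follows.

- **G1.** Unit linear combinations of $\Sigma_i^{-1/2}\varepsilon_i$ have bounded fourth moments.
- **G2.** (i) $\max_{i,s}\mathrm{tr}P_{ii}^{(s)}=O(k/n)$ and $k=o(n)$. (ii) The diagonal blocks of $(V_{(s)}^{-1/2}P^{(s)}V_{(s)}^{1/2})^2$ have uniformly vanishing traces.
- **G3.** $\|\mu\|^2=O(N)$.
- **G4.** $\sum_sR_n^0(w_s^0)=o\{(\xi_n^0)^2\}$.
- **G5.** $\|\Sigma\|=O(1)$.
- **G6.** $NkS/n=o(\xi_n^0)$.
- **G7.** The $V_{(s)}$ have uniformly bounded condition numbers.

A version of their theorem holds however the $V_{(s)}$ depend on the data.

**Theorem 2.1.** *Let $d=\mathrm{rank}(X^{(1)},\dots,X^{(S)})$. Under G2(i), G3, G5 and G7,*
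$$
L_n(\hat w)^{1/2}\le \underline L_n^{1/2}+O_p\{(d+Nk/n)^{1/2}\}.
$$
*In particular, if the candidates are nested and $N/n$ is bounded, LsoMA is asymptotically optimal whenever $\underline L_n/k\to_p\infty$.*

## 3. The cost of estimating the working covariance

### 3.1. Covariance models

Divide the observations into *cells* of size $p$, each contained in one subject. Divide the cells into $J$ *strata* of $\nu\ge p$ cells each, so that $N=J\nu p$. The working model treats cells as uncorrelated and gives each stratum its own $p\times p$ covariance. It has $q=Jp(p+1)/2$ parameters, and $2q/N=(p+1)/\nu$. With $m$ observations per subject, three familiar cases are:

| Working covariance | $(J,\nu,p)$ | $2q/N$ |
|---|---|---|
| Unstructured | $(1,n,m)$ | $(m+1)/n$ |
| Subject-specific variances | $(n,m,1)$ | $2/m$ |
| Occasion-specific variances | $(m,n,1)$ | $2/n$ |

For $z\in\mathbb R^N$, let $z_{[j]}$ be the $\nu\times p$ matrix whose rows are the cells of stratum $j$. Let $\Pi_s$ be the orthogonal projection onto the column space of $X^{(s)}$. Candidate $s$ uses a pilot model $t(s)\ge s$ and computes
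$$
r^{(s)}=(I-\Pi_{t(s)})Y,\qquad \hat\Omega_j^{(s)}=r_{[j]}^{(s)\prime}r_{[j]}^{(s)}/\nu .
$$
Thus $t(s)=s$ uses the candidate's own residuals, and $t(s)=S$ uses those of the last model. We consider two settings.

**Setting A (regularized estimate).** The errors are $N(0,I_N)$. Cells in stratum $j$ receive the working covariance $f(\hat\Omega_j^{(s)})^{-1}$, where $f$ acts on eigenvalues. The fixed function $f$ is positive, nonincreasing and infinitely differentiable on $[0,\infty)$, is constant for large arguments, and has $f'(1)<0$.

A smooth truncation of $1/x$ is the leading example, and G7 holds automatically. Let $\ell$ be a uniformly chosen eigenvalue of $Z'Z/\nu$, where $Z$ is a $\nu\times p$ standard Gaussian matrix. Define
$$
\tau=Ef(\ell),\qquad \gamma=1-\frac{E\{\ell f(\ell)\}}{\tau},\qquad v=1+\frac{E\{\ell f(\ell)^2\}}{\tau^2}-(1-\gamma)^2.\tag{2}
$$

**Setting B (sample covariance).** The cell errors are independent, and are $N(0,\Omega_j)$ in stratum $j$. The eigenvalues of the $\Omega_j$ lie in a fixed compact subset of $(0,\infty)$. The working covariance is $\hat\Omega_j^{(s)}$ itself. Moreover, $\nu\to\infty$, $\log J=o(\nu)$ and $\limsup p/\nu<1$. In this setting define
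$$
\gamma=2q/N,\qquad v=1+\gamma-\gamma^2.\tag{3}
$$

In both settings, for large $n$, we have $0<\gamma<1$, $\gamma\asymp q/N$ and $1\le v=O(1)$; see Lemma 1.

### 3.2. Expansion of the criterion

Let $G_s=X^{(s)}(X^{(s)\prime}\Sigma^{-1}X^{(s)})^{-1}X^{(s)\prime}\Sigma^{-1}$, and put
$$
M_s=(1-\gamma)G_s+\gamma\Pi_s,\qquad \kappa_s=\mathrm{tr}(\Pi_s\Sigma),\qquad b_s=\|(I-\Pi_s)\mu\|^2 .
$$
The loss will be shown to be equivalent to the nonrandom quantity
$$
R_n(w)=\|\{I-M(w)\}\mu\|^2+\mathrm{tr}\{M(w)\Sigma M(w)'\}+(v-1)\,\mathrm{tr}\{G(w)\Sigma G(w)'\}.
$$
Let $w^*$ minimize $R_n$ over $\mathcal H$, and let $\xi_n=R_n(w^*)$. Leverage and pilot bias are measured by
$$
h=\max\Big\{\max_i\mathrm{tr}(\Pi_S)_{ii},\ \max_{s,j}\nu^{-1}\big\|\{(I-\Pi_{t(s)})\mu\}_{[j]}\big\|_F^2\Big\}.
$$

**Condition 1.** Setting A or B holds. The column spaces of $X^{(1)},\dots,X^{(S)}$ are increasing, and all $\Lambda_s=0$. Either $\Sigma=I$, or $S$ is bounded and $t(s)=s$ for all $s$.

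**Condition 2.** $S^2(h+\xi_n^{-1})\to0$.

**Condition 3.** $S^2hk=o(\xi_n+\gamma^2k)$.

For bounded $S$, Condition 2 asks only that leverage and pilot bias vanish and that $\xi_n\to\infty$. Condition 3 follows from Condition 2 if $q/N$ is bounded away from zero. It also follows if $h=O(k/n)$ and $k=O(\sqrt n)$.

**Theorem 3.1.** *Suppose Conditions 1 and 2 hold, and let $\zeta_n$ be any positive sequence with $S^2hk=o(\zeta_n)$. Then, uniformly in $w\in\mathcal H$,*
$$
L_n(w)=R_n(w)\{1+o_p(1)\},\tag{4}
$$
$$
\mathrm{LsoCV}(w)=\|\varepsilon\|^2+R_n(w)-2\gamma\kappa(w)+o_p(1)\{R_n(w)+\zeta_n\}.\tag{5}
$$

For a nonrandom working covariance, $\varepsilon'\{\tilde\mu(w)-\mu\}$ has mean zero. Here it is close to $\gamma\kappa(w)$, and the resulting term in (5) favors large models.

### 3.3. The loss of the averaging estimator

**Theorem 3.2.** *Under Conditions 1–3, there are constants $0<c<C$ such that, with probability tending to one,*
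$$
c\{\xi_n+k(q/N)^2\}\le L_n(\hat w)\le C\{\xi_n+k(q/N)^2\}.
$$
*The ratio $L_n(\hat w)/\underline L_n$ tends in probability to one if $k(q/N)^2/\xi_n\to0$, and to infinity if $k(q/N)^2/\xi_n\to\infty$.*

For white noise, the ratio can be found exactly.

**Theorem 3.3.** *Suppose Conditions 1–3 hold with $\Sigma=I$. Let $\theta=\gamma/v$ and $w^\theta=(1-\theta)w^*+\theta w_S^0$. Then*
$$
\|\hat\mu(\hat w)-\hat\mu(w^\theta)\|^2=o_p\{L_n(\hat w)\}
$$
*and*
$$
\frac{L_n(\hat w)}{\underline L_n}=\Big[1+\theta^2\Big\{\frac{R_n(w_S^0)}{\xi_n}-1\Big\}\Big]\{1+o_p(1)\}.\tag{6}
$$
*Hence LsoMA is asymptotically optimal if and only if $(q/N)^2\{R_n(w_S^0)/\xi_n-1\}\to0$.*

Under these conditions, if $q/N$ is bounded away from zero, LsoMA is optimal only when the largest model alone is already optimal. For an unstructured sample covariance with $m/n\to1/2$, the misplaced fraction $\theta$ tends to $2/5$.

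## 4. Examples

### 4.1. Condition G6 cannot be relaxed

Let every subject have $m$ observations, and let $\varepsilon\sim N(0,I_N)$. The vectors $c_l$, $1\le l<N$, with entries $\sqrt{2/N}\cos\{\pi l(a-1/2)/N\}$, $a=1,\dots,N$, are orthonormal. Take
$$
X^{(1)}=c_1,\qquad X^{(2)}=(c_1,\dots,c_k),\qquad \mu=\sqrt{x_n}\,c_{k+1},
$$
with no penalty and $t(s)=s$. The sequences are arbitrary subject to $k\to\infty$, $k=o(n)$, $x_n\to\infty$ and $x_n=O(k)$.

**Corollary 4.1.** *Suppose that either*

*(a) $m$ is fixed and subject-specific variances are estimated as in Setting A; or*

*(b) an unstructured covariance is estimated as in Setting B, and $k^2/n=o(x_n+km^2/n^2)$.*

*Then $\underline L_n/x_n\to_p1$ and*
$$
\frac{L_n(\hat w)}{\underline L_n}=\Big(1+\frac{\gamma^2k}{v\,x_n}\Big)\{1+o_p(1)\}.
$$
*In case (a), $\gamma^2/v$ is a positive constant, $x_n\le\xi_n^0=O(x_n)$, and G1–G3, G5 and G7 hold. Condition G4 also holds if $k=o(x_n^2)$.*

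For bounded $m$ and $S$, G6 says that $\xi_n^0/k\to\infty$. Case (a) shows that it cannot be replaced by $\xi_n^0\ge Ck$ for any constant $C$. It also shows that the last statement of Theorem 2.1 is sharp.

Case (b) shows that failure is possible even when $m/n\to0$. With $m\asymp n^{0.9}$, $k\asymp n^{1/2}$ and $x_n=n^{0.1}$, the loss ratio has order $n^{0.2}$.

### 4.2. Correlated errors

Let $\rho=\mathrm{tr}(\Pi_S\Sigma)/\mathrm{tr}(G_S\Sigma)\ge1$ be the inefficiency of ordinary relative to generalized least squares in the largest model.

**Corollary 4.2.** *Suppose Conditions 1–3 hold in Setting B, with $S=2$ and $k_1+b_1=o(\gamma^2k)$. Then*
$$
\hat w_2=\min\Big\{1,\frac{\gamma\rho}{v+\gamma^2(\rho-1)}\Big\}\{1+o_p(1)\}.
$$
*In particular, $\hat w_2\to_p1$ if $\rho\ge2+1/\gamma$ for all large $n$.*

The smaller model is far better in this example. Yet the more there is to gain from modelling the covariance, the more weight LsoMA gives to the larger one.

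### 4.3. Model selection

Let $\hat s$ minimize $\mathrm{LsoCV}(w_s^0)$ over $s$.

**Corollary 4.3.** *Suppose Conditions 1 and 2 hold in Setting B with $\Sigma=I$.*

*(a) If $\limsup\gamma<(\sqrt5-1)/2$ and $S^2hk=o(\xi_n)$, then $L_n(w_{\hat s}^0)/\min_sL_n(w_s^0)=O_p(1)$.*

*(b) If $\liminf\gamma>(\sqrt5-1)/2$, $b_S=O(k)$ and $\limsup k_{S-1}/k<1$, then $\Pr(\hat s=S)\to1$.*

Part (b) includes $\mu=0$, for which the largest model is the worst candidate.

## 5. A corrected criterion

Rabinowicz and Rosset (2022) corrected cross-validation by adding the covariance between predictions and held-out responses. Theorem 3.1 identifies the corresponding term in the present problem. The constant $\gamma$ is known, so only $\kappa_s$ must be estimated. Let $\check r=(I-\Pi_S)Y$ and $\hat\kappa_s=\sum_i\check r_i'(\Pi_s)_{ii}\check r_i$. Let $\hat w^c$ minimize
$$
\mathrm{LsoCV}(w)+2\gamma\hat\kappa(w)
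$$
over $\mathcal H$. This remains a quadratic program and requires no refitting.

**Theorem 5.1.** *If Conditions 1 and 2 hold and $S^2hk=o(\xi_n)$, then $L_n(\hat w^c)/\underline L_n\to_p1$.*

In Corollary 4.1(a) with $k^2/n\ll x_n\ll k$, the corrected weights are optimal while the loss ratio of LsoMA diverges. The failure there is therefore due to the criterion and not to the candidates.

## 6. Conclusion

For nested Gaussian regressions with the covariance models of Section 3.1, and under Conditions 1–3, holding an estimated working covariance fixed across folds creates an optimality threshold at $\xi_n\asymp k(q/N)^2$. For a bounded subject size and a bounded number of candidates, this makes the rate condition of Gao et al. (2016) unimprovable for the implemented estimator.

The examples violate G6, so they do not contradict that paper's theorem. Nor do they show a failure for parsimonious structures such as AR(1). The exact loss for penalized, nonnested or non-Gaussian problems remains open, and only Theorem 2.1 covers these cases.

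## Appendix

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $s$ or $w$. For a matrix $A$ with $N$ rows, $A_i$ and $A_{[j]}$ denote its rows in subject $i$ and stratum $j$. The symbol $D$ denotes a Jacobian. Put $\varrho_s^2=k_s+b_s$.

We use three standard results. First, for $u\sim N(0,I_N)$, the Gaussian Poincaré inequality gives
$$
E\|g(u)\|^2\le\|Eg(u)\|^2+E\|Dg(u)\|_F^2,\tag{A.1}
$$
and a real 1-Lipschitz function of $u$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). Let $y_1,y_2$ be mean-zero $C$-Lipschitz functions of $u$, and let $A$ be nonrandom. Two applications of (A.1) give
$$
E\|Ay_1\|^2\le C\|A\|_F^2,\qquad \mathrm{Var}(y_1'Ay_2)\le C\|A\|_F^2.\tag{A.2}
$$
Second, for a $\nu\times p$ standard Gaussian matrix $Z$ with $p\le\nu$, all singular values $\sigma$ of $Z/\sqrt\nu$ satisfy
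$$
|\sigma-1|\le\sqrt{p/\nu}+x\tag{A.3}
$$
with probability at least $1-2e^{-\nu x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Third, for $\nu>p+3$ the inverse Wishart moments (von Rosen, 1988) give
$$
E\ell^{-1}=\frac{\nu}{\nu-p-1},\qquad E\ell^{-2}=\frac{\nu^2(\nu-1)}{(\nu-p)(\nu-p-1)(\nu-p-3)}.\tag{A.4}
$$

For $f$ as in Setting A, with the constants (2), define a symmetric $N\times N$ matrix $W(z)$ and two maps by
$$
\{W(z)y\}_{[j]}=y_{[j]}f(z_{[j]}'z_{[j]}/\nu),\qquad \phi(z)=W(z)z,\qquad \psi(z)=\phi(z)/\tau-(1-\gamma)z.
$$
The matrix $W(z)$ is block diagonal over cells, and $cI\le W(z)\le CI$.

**Lemma 1.** *Let $u\sim N(0,I_N)$.*

*(a) The maps $\phi$ and $\psi$ are odd and $C$-Lipschitz.*

*(b) $EW(u)=\tau I$, $E\{\psi(u)u'\}=0$ and $E\{\psi(u)\psi(u)'\}=(v-1)I$.*

*(c) Each of $F=W-\tau I$ and $F=D\psi$ is even, is block diagonal over strata, and has $EF(u)=0$. Its $j$th block satisfies $\|F_j(z)-F_j(y)\|\le C\nu^{-1/2}\|z_{[j]}-y_{[j]}\|_F$.*

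*(d) $0<\gamma<1$, $\gamma\asymp q/N$ and $1\le v\le C$.*

**Proof.** For $Z\in\mathbb R^{\nu\times p}$, let $\mathcal Z=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}$. The matrices $f(Z'Z)$ and $Zf(Z'Z)$ are blocks of $g_0(\mathcal Z)$ and $g_1(\mathcal Z)$, where $g_0(x)=f(x^2)$ and $g_1(x)=xf(x^2)$. Each of $g_0,g_1$ is an affine function plus a smooth compactly supported function $g$. Write $g(\mathcal Z)=\int\hat g(t)e^{\mathrm it\mathcal Z}dt$, with $\hat g$ rapidly decreasing.

By Duhamel's formula, the first two derivatives of $\mathcal Z\mapsto e^{\mathrm it\mathcal Z}$ are bounded by $|t|$ and $t^2$ with respect to the Frobenius norm. So $f(Z'Z)$ and $Zf(Z'Z)$ have first and second derivatives bounded independently of the dimensions. Taking $Z=z_{[j]}/\sqrt\nu$, for which $\phi(z)_{[j]}=\sqrt\nu Zf(Z'Z)$, proves the Lipschitz bounds in (a) and (c). Parity and block structure follow from the definitions.

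The strata are independent, and the law of $u_{[j]}$ is invariant under signed permutations of its rows and of its columns. Hence $EW(u)$, $E\{\phi(u)u'\}$ and $E\{\phi(u)\phi(u)'\}$ are multiples of $I$. Taking traces shows that the multiples are $Ef(\ell)$, $E\{\ell f(\ell)\}$ and $E\{\ell f(\ell)^2\}$. This gives (b) and the bounds on $v$. Gaussian integration by parts gives $ED\psi(u)=E\{\psi(u)u'\}=0$, which completes (c).

For (d), let $x=\ell-1$ and $\delta=(p+1)/\nu=2q/N\le2$. Then $Ex=0$ and $Ex^2=\delta$, and (A.3) gives $E|x|^3\le C\delta^{3/2}$. We have $\tau\gamma=E[x\{f(1)-f(\ell)\}]$, and the integrand lies between $cx^2/(1+|x|)$ and $Cx^2$. By the Cauchy–Schwarz inequality,
$$
E\frac{x^2}{1+|x|}\ge\frac{\delta^2}{E\{x^2(1+|x|)\}}\ge c\delta .
$$
Thus $\gamma\asymp\delta$. Finally, $\gamma<1$ by (2). ∎

**Lemma 2.** *Under Condition 1,*
$$
\sum_sw_s^2\varrho_s^2\le CR_n(w),\qquad R_n(w_s^0)\le C\varrho_s^2,\qquad b_S\le\xi_n,\qquad \kappa(w)\le C\{kR_n(w)\}^{1/2}.
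$$

**Proof.** Both $M_s$ and $G_s$ are projections onto the column space of $X^{(s)}$, with norm at most $C$. Hence $(I-M_s)\mu=(I-M_s)(I-\Pi_s)\mu$ and $\|M_s\|_F^2+\|G_s\|_F^2\le Ck_s$. This proves the second bound. The third holds because $M(w)\mu$ lies in the largest column space. The fourth follows from $\kappa(w)\le C\,\mathrm{tr}M(w)\le C\sqrt k\,\|M(w)\|_F$.

If $\Sigma=I$, then
$$
R_n(w)=w'Kw,\qquad K_{st}=b_{\max(s,t)}+vk_{\min(s,t)},\tag{A.5}
$$
and the first bound follows by dropping the off-diagonal terms.

Otherwise $S$ is bounded. Let $\beta=\{I-M(w)\}\mu$. Then
$$
(I-\Pi_t)\beta=\Big(\sum_{s\le t}w_s\Big)(I-\Pi_t)\mu+\sum_{s>t}w_s(I-\Pi_t)(I-M_s)\mu .
$$
So $w_t\sqrt{b_t}\le\|\beta\|+C\sum_{s>t}w_s\sqrt{b_s}$, and backward induction gives $w_t^2b_t\le C\|\beta\|^2$. Also $\mathrm{tr}(M_s\Pi_t)=k_{\min(s,t)}$, so $w_tk_t\le\mathrm{tr}\{M(w)\Pi_t\}\le\sqrt{k_t}\,\|M(w)\|_F$. Summing the resulting bounds on $w_t^2\varrho_t^2$ over $t$ finishes the proof. ∎

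**Reduction to a common form.** In proving Theorem 3.1 we may assume that
$$
V_{(s)}^{-1}=\Sigma^{-1/2}W(\Sigma^{-1/2}r^{(s)})\Sigma^{-1/2},\tag{A.6}
$$
with $f$ as in Setting A and constants (2). In Setting A this is the definition.

In Setting B, choose $\eta>0$ with $\limsup\sqrt{p/\nu}<1-3\eta$, and choose $f$ equal to $1/x$ on $[\eta^2,9]$. Write $\Sigma^{-1/2}r^{(s)}=u-e$, where $u=\Sigma^{-1/2}\varepsilon$. By (A.3), the singular values of $u_{[j]}/\sqrt\nu$ lie in $[2\eta,2]$ except with probability $O(e^{-c\nu})$.

The variable $\|e_{[j]}\|_F$ is $C$-Lipschitz in $u$. Its second moment is at most $C\nu h$, by the direct calculation (A.10) below. It is therefore at most $\eta\sqrt\nu$ except with probability $O(e^{-c\nu})$. Since $h\ge1/n$, Condition 2 gives $S\le N=e^{o(\nu)}$ for large $n$. A union bound over $j$ and $s$ shows that (A.6) holds for every $s$ with probability tending to one.

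By (A.3), (A.4) and the Cauchy–Schwarz inequality, replacing $f$ by $1/x$ in (2) changes each expectation by $O(e^{-c\nu})$, and it produces (3). The two sets of constants thus differ by $o(1/N)$. Exchanging them changes $\gamma\kappa(w)$ by $o(1)$. By (A.5) when $\Sigma=I$, and by Lemma 2 when $S$ is bounded, it changes $R_n(w)$ by a uniform factor $1+o(1)$.

**Lemma 3.** *Assume Condition 1, $h\to0$ and (A.6), with constants (2). Let $u=\Sigma^{-1/2}\varepsilon$ and $z_s=M_sY-\mu+G_s\Sigma^{1/2}\psi(u)$. For large $n$,*
$$
E\|\hat\mu^{(s)}-\mu-z_s\|^2\le Ch\varrho_s^2,\tag{A.7}
$$
$$
E\|\tilde\mu^{(s)}-\hat\mu^{(s)}\|^2\le Ch(\varrho_s^2+hk),\tag{A.8}
$$
$$
E\big|\varepsilon'(\tilde\mu^{(s)}-\mu)-\gamma\kappa_s\big|\le C\varrho_s(1+\sqrt{hk}).\tag{A.9}
$$

**Proof.** *Step 1: preliminary bounds.* Fix $s$. Let the columns of $U$ be an orthonormal basis for the column space of $\Sigma^{-1/2}X^{(s)}$. Let $P=UU'$, and let $P_*$ be the corresponding projection for model $S$. Put
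$$
T=\Sigma^{-1/2}\Pi_{t(s)}\Sigma^{1/2},\qquad a=(I-P)\Sigma^{-1/2}\mu,\qquad a_0=(I-T)\Sigma^{-1/2}\mu,\qquad e=Tu-a_0 .
$$
The whitened pilot residual is $r=u-e$, and $\|a\|+\|a_0\|\le C\varrho_s$.

Each $A\in\{U,P_*,T\}$ has norm at most $C$ and satisfies $A=\Sigma^{-1/2}\Pi_S\Sigma^{1/2}A$. The matrix $\Sigma$ is block diagonal over cells, and each cell lies in one subject. The definition of $h$ therefore gives
$$
\|A_i\|_F^2\le Ch,\qquad \|A_{[j]}\|_F^2+\|a_{0[j]}\|_F^2+E\|e_{[j]}\|_F^2\le C\nu h.\tag{A.10}
$$
For either $F$ of Lemma 1(c) and any nonrandom matrix $B$ with $N$ rows, we claim that
$$
E\|B'\{F(r)-F(u)\}\|_F^2+E\|B'F(u)A\|_F^2+E\|B'F(r)A\|_F^2\le Ch\|B\|_F^2.\tag{A.11}
$$
The first term is at most $C\nu^{-1}\sum_j\|B_{[j]}\|_F^2\,E\|e_{[j]}\|_F^2$. For fixed vectors $x,y$, Lemma 1(c) gives
$$
\|\nabla_z\{x'F(z)y\}\|^2\le C\nu^{-1}\sum_j\|x_{[j]}\|_F^2\|y_{[j]}\|_F^2.\tag{A.12}
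$$
Since $EF(u)=0$, (A.1) bounds the second term by $C\nu^{-1}\sum_j\|B_{[j]}\|_F^2\|A_{[j]}\|_F^2$. Now (A.10) handles the first two terms, and the bound on the third follows from them.

*Step 2: the full-sample fit.* Write $W=W(r)$ and $H=U'WU\ge cI$. Define
$$
\hat z=\Sigma^{-1/2}(\hat\mu^{(s)}-\mu),\qquad z=-a+P\{\psi(u)+(1-\gamma)u+\gamma e\}.
$$
Condition 1 gives $G_s\Pi_{t(s)}=\Pi_s$, so $\Sigma^{1/2}z=z_s$. By (A.2), $E\|z\|^2\le C\varrho_s^2$.

The vector $\Sigma^{-1/2}\mu+z$ lies in the column space of $U$, so $\hat z-z=UH^{-1}U'W(u-z)$. Substituting $u=r+e$ and $Wr=\tau\{\psi(r)+(1-\gamma)r\}$ yields
$$
U'W(u-z)=\tau U'\{\psi(r)-\psi(u)\}+U'(W-\tau I)(e-z).\tag{A.13}
$$

Consider the first term. The Jacobian of $U'\{\psi(r)-\psi(u)\}$ is
$$
U'\{D\psi(r)-D\psi(u)\}(I-T)-U'D\psi(u)T .
$$
Its expected squared Frobenius norm is at most $Chk_s$ by (A.11). For the mean, let $r_x=(I-T)u+xa_0$, $0\le x\le1$. Oddness gives $E\psi(r_0)=E\psi(u)=0$, and $ED\psi(u)=0$. Hence
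$$
E\psi(r)=\int_0^1E\{D\psi(r_x)-D\psi(u)\}\,a_0\,dx .
$$
The expected matrix is block diagonal, and each block has norm at most $C\sqrt h$ by Lemma 1(c) and (A.10). So $\|E\psi(r)\|\le C\sqrt h\,\varrho_s$. By (A.1), the first term of (A.13) has second moment at most $Ch\varrho_s^2$.

For the second term, take $F(\cdot)=W(\cdot)-\tau I$. Write $e-z=\bar y+y$, where $\bar y=E(e-z)$. Since $\|\bar y\|\le C\varrho_s$ and $F$ is symmetric, (A.11) gives $E\|U'F(r)\bar y\|^2\le Ch\varrho_s^2$.

The vector $y$ is an odd $C$-Lipschitz function of $u$ with $y=P_*y$. By (A.2) and (A.10), $E\|y_{[j]}\|_F^2\le C\nu h$. Parity gives $E\{F(r_0)y\}=0$, so the $j$th block of $E\{F(r)y\}$ has norm at most
$$
C\nu^{-1/2}\|a_{0[j]}\|_F\,E\|y_{[j]}\|_F\le C\sqrt h\,\|a_{0[j]}\|_F .
$$
Thus $\|E\{F(r)y\}\|^2\le Ch\varrho_s^2$. The product rule, (A.11) and (A.12) give
$$
E\|D\{U'F(r)y\}\|_F^2\le CE\|U'F(r)P_*\|_F^2+\frac C\nu\sum_j\|U_{[j]}\|_F^2\,E\|y_{[j]}\|_F^2\le Chk_s .
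$$
Applying (A.1) once more proves (A.7).

*Step 3: deleting a subject.* Let $\tilde z=\Sigma^{-1/2}(\tilde\mu^{(s)}-\mu)$, let $W_{ii}$ be the block of $W$ for subject $i$, and let $H_{-i}=H-U_i'W_{ii}U_i$. By (A.10), $H_{-i}\ge cI$ and $\|H_{-i}^{-1}-H^{-1}\|\le Ch$ for large $n$. Subtracting the two sets of normal equations gives
$$
\hat z_i-\tilde z_i=U_iH_{-i}^{-1}g_i,\qquad g_i=U_i'\{W(u-\hat z)\}_i .
$$
Put $g_i^0=U_i'\phi(u)_i$ and $\alpha_i=U_i'\Sigma_iu_i$. The vector $W(u-\hat z)=\phi(r)+W(e-\hat z)$ is within $C(\|e\|+\|\hat z\|)$ of $\phi(u)$. Therefore, by (A.2) and (A.10),
$$
E\sum_i\|g_i-g_i^0\|^2\le Ch(k+\varrho_s^2),\qquad E\sum_i\big(\|g_i^0\|^2+\|\alpha_i\|^2\big)\le Ck_s.\tag{A.14}
$$
Since $\|\hat z-\tilde z\|^2\le Ch\sum_i\|g_i\|^2$, this proves (A.8).

*Step 4: the cross term.* We have
$$
\varepsilon'(\hat\mu^{(s)}-\tilde\mu^{(s)})=\sum_i\alpha_i'H_{-i}^{-1}g_i .
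$$
Replace $g_i$ by $g_i^0$, and then $H_{-i}$ by $H$. By (A.14) and the Cauchy–Schwarz inequality, the expected absolute change is at most $C\varrho_s\sqrt{hk}$. What remains is $\mathrm{tr}(H^{-1}\Gamma)$, where $\Gamma=\sum_ig_i^0\alpha_i'$.

Lemma 1(b) gives $E\Gamma=\tau(1-\gamma)U'\Sigma U$. Applying (A.2) to each entry of $\Gamma$ and to its trace,
$$
E\|\Gamma-E\Gamma\|_F^2+\mathrm{Var}(\mathrm{tr}\,\Gamma)\le C\sum_i\|U_i\|_F^4\le Chk_s .
$$
In particular $E\|\Gamma\|_F^2\le Ck_s$. By (A.11), $E\|H^{-1}-\tau^{-1}I\|_F^2\le CE\|H-\tau I\|_F^2\le Chk_s$. So replacing $H^{-1}$ by $\tau^{-1}I$ costs at most $Ck_s\sqrt h$ in expectation. Since $\mathrm{tr}(U'\Sigma U)=\mathrm{tr}(G_s\Sigma)$, we obtain
$$
E\big|\varepsilon'(\hat\mu^{(s)}-\tilde\mu^{(s)})-(1-\gamma)\mathrm{tr}(G_s\Sigma)\big|\le C\varrho_s\sqrt{hk}.\tag{A.15}
$$

Next, because $\hat z-z=P(\hat z-z)$,
$$
\varepsilon'(\hat\mu^{(s)}-\mu)=\varepsilon'z_s+(P\Sigma u)'(\hat z-z).
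$$
By (A.7), the last term has expected absolute value at most $C\varrho_s\sqrt{hk_s}$. By Lemma 1(b),
$$
E\varepsilon'z_s=\mathrm{tr}(M_s\Sigma)=(1-\gamma)\mathrm{tr}(G_s\Sigma)+\gamma\kappa_s .
$$
Writing $\varepsilon'z_s=u'\Sigma Ez+u'\Sigma P(z-Ez)$ and using (A.2) gives $\mathrm{Var}(\varepsilon'z_s)\le C\varrho_s^2$. Combining these facts with (A.15) proves (A.9). ∎

**Proof of Theorem 2.1.** The matrix $V_{(s)}^{-1/2}P^{(s)}V_{(s)}^{1/2}$ is symmetric with eigenvalues in $[0,1]$. As in Lemmas 1 and 2 of Gao et al. (2016), G7 then gives $\|P^{(s)}\|\le C$ and $\|P_{ii}^{(s)}\|\le C\,\mathrm{tr}P_{ii}^{(s)}$ for each realization of the data. By (1) and G2(i), $\max_s\|\tilde\mu^{(s)}-\hat\mu^{(s)}\|=O_p(k/n)\|Y\|$. Since $\|Y\|^2=O_p(N)$,
$$
\Delta:=\sup_w\big|\mathrm{LsoCV}(w)-\|Y-\hat\mu(w)\|^2\big|=O_p(Nk/n).
$$
Let $\omega$ be the norm of the projection of $\varepsilon$ onto the span of all the regressors. By G5, $E\omega^2\le Cd$. Every $\hat\mu(w)$ lies in this span, so for each $w$,
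$$
L_n(\hat w)\le L_n(w)+2\omega\{L_n(\hat w)^{1/2}+L_n(w)^{1/2}\}+2\Delta .
$$
Completing squares gives $L_n(\hat w)^{1/2}\le L_n(w)^{1/2}+2\omega+\sqrt{2\Delta}$. For nested candidates $d=k$, which gives the last statement. ∎

**Proof of Theorem 3.1.** Use the reduction (A.6). By Lemma 1(b), $E\|z(w)\|^2=R_n(w)$. Each $z_s$ is $C$-Lipschitz in $u$, so (A.1) gives $\mathrm{Var}(z_s'z_t)\le C(\varrho_s^2+\varrho_t^2)$. By Lemma 2, $\min_s\varrho_s^2\ge c\xi_n$ and
$$
\sup_w\Big|\frac{\|z(w)\|^2}{R_n(w)}-1\Big|\le C\Big\{\sum_{s,t}\frac{(z_s'z_t-Ez_s'z_t)^2}{\varrho_s^2\varrho_t^2}\Big\}^{1/2}=O_p(S\xi_n^{-1/2}).
$$
If random variables $Z_s$ satisfy $E|Z_s|\le C\beta_s$, then $\sum_s|Z_s|/\beta_s=O_p(S)$. Hence, uniformly in $w$,
$$
\sum_sw_s|Z_s|\le O_p(S)\max_sw_s\beta_s.\tag{A.16}
$$
Apply this to Lemma 3, using $w_s\varrho_s\le CR_n(w)^{1/2}$. Uniformly in $w$,
$$
\begin{aligned}
\|\hat\mu(w)-\mu-z(w)\|&=O_p(S\sqrt h)\,R_n(w)^{1/2},\\
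\|\tilde\mu(w)-\hat\mu(w)\|&=O_p(S\sqrt h)\,\{R_n(w)+hk\}^{1/2},\\
\varepsilon'\{\tilde\mu(w)-\mu\}-\gamma\kappa(w)&=O_p(S+S\sqrt{hk})\,R_n(w)^{1/2}.
\end{aligned}
$$
The first line and Condition 2 give (4). For (5), insert all three lines into
$$
\mathrm{LsoCV}(w)=\|\varepsilon\|^2+\|\tilde\mu(w)-\mu\|^2-2\varepsilon'\{\tilde\mu(w)-\mu\},
$$
and use $S^2=o(\xi_n)$ and $S^2hk=o(\zeta_n)$. ∎

**Proof of Theorem 3.2.** Take $\zeta_n=\xi_n+\gamma^2k$, and put $Q(w)=R_n(w)-2\gamma\kappa(w)$. By Lemma 2,
$$
Q(w)\ge R_n(w)-C\gamma\{kR_n(w)\}^{1/2}\ge R_n(w)/2-C\gamma^2k.\tag{A.17}
$$
Comparing $\hat w$ with $w^*$ in (5) shows that $R_n(\hat w)\le C\zeta_n$ with probability tending to one. Consequently, for every nonrandom sequence $w$ with $R_n(w)=O(\zeta_n)$,
$$
Q(\hat w)\le Q(w)+o_p(\zeta_n).\tag{A.18}
$$

Let $w=(1-x)w^*+xw_S^0$, with $0\le x\le1$. Lemma 2 gives $R_n(w_S^0)\le C(k+\xi_n)$, so $R_n(w)\le C\xi_n+Cx^2k$. Also $\kappa(w)\ge cxk$. Taking $x$ to be a small constant multiple of $\gamma$ yields $Q(w)\le C\xi_n-c\gamma^2k$. By (A.17) and (A.18),
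$$
c\gamma^2k\le C\xi_n+C\gamma\{kR_n(\hat w)\}^{1/2}+o_p(\zeta_n).
$$
Since $\xi_n\le R_n(\hat w)$, this implies $R_n(\hat w)\ge c\zeta_n$ with probability tending to one.

By (4), $L_n(\hat w)/R_n(\hat w)\to_p1$ and $\underline L_n/\xi_n\to_p1$. Together with $\gamma\asymp q/N$, this proves the two-sided bound and the divergence statement. If $\gamma^2k=o(\xi_n)$, then (A.17) and (A.18) with $w=w^*$ give $R_n(\hat w)\le\xi_n\{1+o_p(1)\}$. ∎

**Proof of Theorem 3.3.** By (A.5), $K_{sS}=b_S+vk_s$, and here $\kappa_s=k_s$. Writing $\|x\|_K^2=x'Kx$, we obtain
$$
Q(w)=\|w-\theta w_S^0\|_K^2+\text{a constant},\qquad w\in\mathcal H .
$$
The first-order conditions for $w^*$ state that $(Kw^*)_s\ge\xi_n$ for all $s$, with equality if $w_s^*>0$. Let $t$ be the largest index with $w_t^*>0$. Then
$$
\xi_n\le(Kw^*)_S=b_S+v\sum_sw_s^*k_s\le b_t+v\sum_sw_s^*k_s=(Kw^*)_t=\xi_n .
$$
Thus $(Kw^*)_S=\xi_n$. As $0<\theta<1$, we have $w^\theta\in\mathcal H$, and it follows that
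$$
w^{\theta\prime}Kw^*=\xi_n,\qquad R_n(w^\theta)=(1-\theta^2)\xi_n+\theta^2R_n(w_S^0)\asymp\zeta_n .
$$
For every $w\in\mathcal H$,
$$
Q(w)-Q(w^\theta)=\|w-w^\theta\|_K^2+2(1-\theta)(w-w^\theta)'Kw^*\ge\|w-w^\theta\|_K^2 .
$$
By (A.18), $\|\hat w-w^\theta\|_K^2=o_p(\zeta_n)$. Hence $R_n(\hat w)/R_n(w^\theta)\to_p1$, and (4) gives (6).

Finally, by the parallelogram identity,
$$
\|\hat\mu(\hat w)-\hat\mu(w^\theta)\|^2=2L_n(\hat w)+2L_n(w^\theta)-4L_n\{(\hat w+w^\theta)/2\}.
$$
By (4), this equals $\|\hat w-w^\theta\|_K^2+o_p(\zeta_n)=o_p(\zeta_n)$. ∎

**Proof of Corollary 4.1.** The entries of $c_l$ are at most $\sqrt{2/N}$ in absolute value, so $h=O\{(k+x_n)/n\}=O(k/n)$. Since $b_1=b_2=x_n$, (A.5) gives
$$
R_n(w)=x_n+v+v(k-1)w_2^2,\qquad \xi_n=x_n+v .
$$
Conditions 1–3 hold in both cases, and (4) and (6) give the two limits.

In case (a), $\gamma$ and $v$ depend only on $m$ and $f$. Conditions G1, G3, G5 and G7 are immediate. By G7, $\mathrm{tr}P_{ii}^{(s)}\le C\,\mathrm{tr}(\Pi_s)_{ii}\le Ck/n$. This gives G2(i), and G2(ii) follows because $P^{(s)}$ is idempotent.

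The mean is orthogonal to all the regressors, so $R_n^0(w)\ge x_n$. Also $\|P^{(s)}\|\le C$ gives $R_n^0(w_s^0)\le C(x_n+k_s)$. These two bounds give the statements about $\xi_n^0$ and G4. ∎

**Proof of Corollary 4.2.** By Lemma 2, $R_n(w_1^0)=o(\gamma^2k)$, so $\zeta_n\sim\gamma^2k$. Let $R_2=R_n(w_2^0)$. On any set where $R_n(w)\le C\zeta_n$, the triangle inequality for $R_n^{1/2}$ gives
$$
Q(w)=w_2^2R_2-2\gamma w_2\kappa_2+o(\gamma^2k).
$$
We have $b_2\le b_1=o(k)$ and $\mathrm{tr}(G_2\Sigma G_2')=\mathrm{tr}(G_2\Sigma\Pi_2)=\mathrm{tr}(G_2\Sigma)$. Hence
$$
R_2=\{v+\gamma^2(\rho-1)\}\,\mathrm{tr}(G_2\Sigma)+o(k)\asymp k .
$$
The quadratic in $w_2$ is minimized over $[0,1]$ at $x=\min(1,\gamma\kappa_2/R_2)\asymp\gamma$. By (A.18), $R_2(\hat w_2-x)^2=o_p(\gamma^2k)$, which proves the formula. With $v=1+\gamma-\gamma^2$, the inequality $\gamma\rho\ge v+\gamma^2(\rho-1)$ is equivalent to $\gamma\rho\ge1+2\gamma$. ∎

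**Proof of Corollary 4.3.** By (3) and (A.5),
$$
Q(w_s^0)=b_s+(1-\gamma-\gamma^2)k_s .
$$
The coefficient of $k_s$ changes sign at $\gamma=(\sqrt5-1)/2$.

In case (a), $Q(w_s^0)\asymp R_n(w_s^0)$ uniformly in $s$. The claim follows from Theorem 3.1 with $\zeta_n=\xi_n$.

In case (b), for every $s<S$,
$$
Q(w_s^0)-Q(w_S^0)=b_s-b_S+(\gamma^2+\gamma-1)(k-k_s)\ge c(b_s+k).
$$
With $\zeta_n=k$, the remainders in (5) at these two vertices are $o_p(b_s+k)$ uniformly in $s$. ∎

**Proof of Theorem 5.1.** Let $A_s=\mathrm{diag}\{(\Pi_s)_{11},\dots,(\Pi_s)_{nn}\}$. Then $\|A_s\|\le h$, $\|A_s\|_F^2\le hk_s$ and $E\varepsilon'A_s\varepsilon=\kappa_s$. Moreover,
$$
E\|\check r-\varepsilon\|^2\le C(k+b_S)\le C(k+\xi_n).
$$
Expanding $\hat\kappa_s=\check r'A_s\check r$ around $\varepsilon$ and using (A.2),
$$
E|\hat\kappa_s-\kappa_s|\le C\{hk_s(k+\xi_n)\}^{1/2}+Ch(k+\xi_n).
$$
Since $S^2h(k+\xi_n)=o(\xi_n)$, (A.16) gives $\hat\kappa(w)-\kappa(w)=o_p(1)R_n(w)$ uniformly. By Theorem 3.1 with $\zeta_n=\xi_n$, the corrected criterion equals $\|\varepsilon\|^2+L_n(w)\{1+o_p(1)\}$ uniformly in $w$. Its minimizer is therefore asymptotically optimal. ∎
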